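# When stable snapshots imply stable switching in the Friedkin–Johnsen model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying Friedkin–Johnsen model can be unstable although all of its snapshots are Schur stable. We determine the networks on which this can happen. Fix the graph of possible influences among $n$ agents, and let the snapshots be uniformly Schur stable. If no self-confidence is assumed, stability is guaranteed exactly when the graph is a *reducible flow graph*, a class familiar from compiler theory. The two counterexamples of Proskurnikov et al. (2017) are, up to subdivision, the only obstructions. On a reducible graph of loop depth $d$, spectral gaps of at least $\varepsilon$ give a joint spectral gap of at least $\varepsilon^d/n$, and the exponent cannot be lowered in general. If a prescribed set of agents is self-confident and bounded communication delays are allowed, stability is guaranteed exactly when no strongly connected set has two exits outside this set. On reciprocal graphs the same criterion is exact without delays. In general, deciding it is coNP-complete, even if only two agents lack self-confidence.

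## 1. Introduction

In the model of Friedkin and Johnsen (1999), henceforth the FJ model, each agent repeatedly averages the opinions of others with a fixed prejudice. A static FJ model is Schur stable exactly when every agent is prejudiced or is influenced, possibly indirectly, by a prejudiced one (Parsegov et al., 2017). For a network that changes in time, one would like to apply this test to each snapshot. That is legitimate if the test is passed uniformly and all agents are self-confident, that is, keep uniformly positive weights on their own opinions (Blondel et al., 2005; Cao et al., 2008). Proskurnikov et al. (2017) argued that such an assumption is too strong for social groups. They showed by two small examples that the test fails without it.

The available replacements for self-confidence are sufficient conditions. The chain condition of Proskurnikov et al. (2017) and the temporal graph certificates of Abedinzadeh and Akyol (2025) depend on the order in which the snapshots occur. Nowak (2013) requires a permanent aperiodic subgraph, or a partition into permanent aperiodic clusters in which only a leader listens to outsiders. Xia et al. (2019) construct large classes of stochastic matrices whose products converge. For an arbitrary finite set of matrices, deciding convergence is NP-hard (Blondel and Olshevsky, 2014). Belabbas et al. (2026) characterize the sparsity patterns that admit *some* stable sequence of real matrices.

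In this paper we ask for which graphs of possible influences *every* uniformly stable sequence of FJ snapshots is stable. To our knowledge, this question has not been considered. The starting observation is that the graphs of the two examples of Proskurnikov et al. (2017) are the two forms of the forbidden subgraph of Hecht and Ullman (1972), which describes a program that can jump into the middle of a loop. We show that, when no self-confidence is assumed, there are no other obstructions, and we find the worst-case order of the convergence speed on all remaining graphs. We then give an exact criterion, in the presence of bounded delays, for any prescribed set of self-confident agents.

## 2. Preliminaries and notation

Let $V=\{1,\dots,n\}$ be the set of agents. The symbol $\|\cdot\|$ stands for the maximum norm and the induced matrix norm, $\mathbf 1$ for the vector of ones, and $\rho(A)$ for the spectral radius. Inequalities between vectors are entrywise. The joint spectral radius of a bounded set $\mathcal A$ of matrices is
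$$\hat\rho(\mathcal A)=\lim_{k\to\infty}\ \sup_{A_1,\dots,A_k\in\mathcal A}\|A_1\cdots A_k\|^{1/k}.$$
For a substochastic $n\times n$ matrix $A$ we put $a_{i0}=1-\sum_{j\in V}a_{ij}$. The extra node $0$ represents the prejudices.

A *host graph* is a directed graph $H$ on $V\cup\{0\}$ in which no arc leaves $0$ and every agent has a path to $0$. An arc $i\to j$ means that $i$ may listen to $j$, and an arc $i\to0$ means that $i$ may be prejudiced. Self-arcs $i\to i$ are allowed. Paths do not repeat nodes. A substochastic matrix $A$ is *supported on $H$* if $i\to j$ is an arc whenever $a_{ij}>0$, including the case $j=0$.

A *tree* is a map $p:V\to V\cup\{0\}$ whose arcs $i\to p(i)$ belong to $H$ and contain no cycle. It is an *$\varepsilon$-tree of $A$* if $a_{i\,p(i)}\ge\varepsilon$ for all $i$. We write $\mathcal F_\varepsilon(H)$ for the set of matrices supported on $H$ that have an $\varepsilon$-tree. For $\varepsilon>0$ these matrices are Schur stable, by the static test recalled above.

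A nonempty set $K\subseteq V$ is *strongly connected* if the subgraph it induces is. A node $i\in K$ is an *exit* of $K$ if some path from $i$ to $0$ meets $K$ only in $i$. On any walk from $K$ to $0$, the last node in $K$ is an exit. In particular, every nonempty set has one.

## 3. The time-varying FJ model on a host graph

The time-varying FJ model is
$$x(k+1)=\Lambda(k)W(k)x(k)+[I-\Lambda(k)]u. \tag{1}$$
Here $W(k)$ is stochastic, $\Lambda(k)$ is diagonal with entries in $[0,1]$, and $u$ is the vector of prejudices. No relation between $\Lambda(k)$ and $W(k)$ is imposed. The *snapshot* $A(k)=\Lambda(k)W(k)$ is thus an arbitrary substochastic matrix, and $a_{i0}(k)=1-\lambda_{ii}(k)$.

We also consider the model with communication delays,
$$x_i(k+1)=\sum_{j\in V}a_{ij}(k)\,x_j\big(k-\tau_{ij}(k)\big)+a_{i0}(k)u_i, \tag{2}$$
where the $\tau_{ij}(k)\in\{0,\dots,\tau\}$ are arbitrary except that $\tau_{ii}(k)=0$. A model is *asymptotically stable* if all of its solutions with $u=0$ tend to zero.

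Let $C\subseteq V$ be a set of agents with self-arcs in $H$. They are called *self-confident*.

**Definition 1.** A sequence of snapshots supported on $H$ is *admissible* if
$$\sup_k\rho(A(k))<1\qquad\text{and}\qquad \inf_k a_{ii}(k)>0\quad\forall i\in C.$$
The pair $(H,C)$ is *safe* if (1) is asymptotically stable for every admissible sequence. It is *robustly safe* if the same is true of (2) for all bounded delays.

Agents outside $C$ may have positive self-weights too, but need not. The following elementary lemma expresses uniform Schur stability in terms of trees.

**Lemma 1.** Let $A$ be supported on $H$, with $\rho(A)\le1-g$ and $g>0$. Then every nonempty $K\subseteq V$ contains an agent $i$ with $\sum_{j\notin K}a_{ij}\ge g$, where $j=0$ is included in the sum. Moreover, $A\in\mathcal F_{g/n}(H)$.

*Proof.* The least row sum of the principal submatrix on $K$ is at most its spectral radius, and hence at most $\rho(A)$. This gives the first claim. At most $n$ nodes lie outside $K$, so some arc of weight at least $g/n$ leaves $K$. Grow a tree from $0$, taking for $K$ the set of agents not yet attached. ∎

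## 4. Networks without self-confidence: stability and convergence speed

In this section $C=\emptyset$. Two questions are addressed:

- which host graphs are safe?
- how much can switching slow down convergence on a safe graph?

### 4.1 Safe host graphs

Examples 1 and 2 of Proskurnikov et al. (2017) take place on the host graphs
$$H_1:\quad 2\rightleftarrows3,\ \ 2\to1,\ \ 3\to1,\ \ 1\to0;\qquad\qquad H_2:\quad 1\rightleftarrows2,\ \ 1\to0,\ \ 2\to0.$$
A *subdivision* of such a graph replaces its arcs by internally disjoint paths and keeps the node $0$.

**Theorem 1.** For any host graph $H$ the following are equivalent:

1. $(H,\emptyset)$ is safe;
2. $(H,\emptyset)$ is robustly safe;
3. every finite product of Schur stable matrices supported on $H$ is Schur stable;
4. every strongly connected set has exactly one exit;
5. $H$ contains no subdivision of $H_1$ or $H_2$.

The equivalence of 4 and 5 is classical. After all arcs are reversed, these conditions describe the reducible flow graphs with initial node $0$ (Hecht and Ullman, 1972, 1974), which can be recognized in almost linear time (Tarjan, 1974). To avoid confusion with reducible matrices, we call such an $H$ *flow-reducible*. The new content is the equivalence with 1–3.

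### 4.2 Convergence speed

Let $H$ be flow-reducible, and write $e(K)$ for the exit of a strongly connected set $K$. As in compiler theory, *loops* are defined recursively. The outermost loops are the strong components of $V$ that contain an arc, possibly a self-arc. If $K$ is a loop, so are the strong components of $K\setminus\{e(K)\}$ that contain an arc. Let $d_i$ be the number of loops containing $i$, and call $d=\max_i d_i$ the *depth* of $H$.

**Theorem 2.** Let $H$ be flow-reducible of depth $d$. For $0<\varepsilon\le1$ put $T=\sum_{i\in V}\varepsilon^{-d_i}\le n\varepsilon^{-d}$.

1. Suppose that each $A(k)$ is supported on $H$ and either satisfies $\rho(A(k))\le1-\varepsilon$ or belongs to $\mathcal F_\varepsilon(H)$. Then
$$\|A(k-1)\cdots A(0)\|\le T(1-1/T)^k\qquad\forall k\ge1 .$$
2. One has $\hat\rho(\mathcal F_\varepsilon(H))=\max\{\rho(A):A\in\mathcal F_\varepsilon(H)\}$. If $d\ge1$ and $\varepsilon<1/2$, then
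$$\frac{\varepsilon^d}{n}\le1-\hat\rho(\mathcal F_\varepsilon(H))\le\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^d .$$
3. For each $d\ge1$ some flow-reducible graph of depth $d$ has the following property. For every $\varepsilon<1/2$ it supports two matrices with spectral radii at most $1-\varepsilon/2$ and joint spectral radius at least $1-(\varepsilon/(1-\varepsilon))^d$.

If $H$ is not flow-reducible, the proof of Theorem 1 gives $\hat\rho(\mathcal F_\varepsilon(H))=1$ for all $\varepsilon\in(0,1]$. Hence switching within $\mathcal F_\varepsilon(H)$ either destroys stability or has the same asymptotic rate as the worst static model.

The static estimate of Proskurnikov et al. (2017), with both of its weight thresholds equal to $\varepsilon$, guarantees a gap of order $\varepsilon^{s+1}$. Here $s$ bounds the distance to a prejudiced agent. On a flow-reducible graph $d\le s+1$, since a path from a deepest agent to $0$ visits $d$ distinct exits. The difference can be large: a directed path with self-arcs has $s+1=n$ and $d=1$.

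## 5. Self-confident agents and delays

For a general set $C$ the relevant property is the following.

**Definition 2.** The pair $(H,C)$ satisfies the *exit condition* if no strongly connected set has two distinct exits outside $C$.

**Theorem 3.** The pair $(H,C)$ is robustly safe if and only if it satisfies the exit condition. More precisely, put $q=|C|$ and
$$L=(\tau+1)\big(n+q(n-q)\big).$$

1. Suppose that the exit condition holds. Let $\eta>0$, and let $A(k)\in\mathcal F_\eta(H)$ and $a_{ii}(k)\ge\eta$ for all $k$ and all $i\in C$. Then each solution of (2) with $u=0$ obeys
$$\|x(k)\|\le(1-\eta^L)\max_{k-L-\tau\le l\le k-L}\|x(l)\|\qquad\forall k\ge L. \tag{3}$$
2. If the exit condition fails, then (2) is not asymptotically stable for some admissible sequence of period two and some delays in $\{0,1\}$.

The exit condition holds on every graph when $C=V$, which is the classical case, and also when one agent lies outside $C$. Without delays the window $L$ equals $n$ for $q=0$ and for $q=n$, but is about $n^2/4$ for $q\approx n/2$. Example A below shows that, for $\tau=0$, it cannot be shortened for any $n$ and $q$.

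The criterion is simpler when $H$ is *reciprocal*, meaning that $i\to j$ implies $j\to i$ for all agents $i,j$. The snapshots need not be symmetric. Let $\bar H$ be the simple undirected graph on $V\cup\{0\}$ underlying $H$. A *block* of $\bar H$ is a maximal 2-connected subgraph or a bridge. Its *head* is its node closest to $0$, through which all paths from the block to $0$ pass.

**Theorem 4.** For a reciprocal host graph the following are equivalent:

1. $(H,C)$ is safe;
2. $(H,C)$ is robustly safe;
3. every block of $\bar H$ has at most one node that is neither its head nor in $C$.

In particular, for $C=\emptyset$ a reciprocal graph is safe exactly when $\bar H$ is a tree.

For directed graphs the situation is different.

**Theorem 5.** Deciding whether $(H,C)$ is robustly safe is coNP-complete, and deciding whether it is safe is coNP-hard. Both statements hold even if exactly two agents lie outside $C$.

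Theorems 1 and 4 give cases in which safety and robust safety coincide. Example B below shows that they do not always coincide.

## 6. Proofs

The *matrix of a tree* $p$ is defined as follows. An agent $i\notin C$ puts weight $1$ on $p(i)$. An agent $i\in C$ puts weight $1/2$ on $p(i)$ and $1/2$ on itself. This matrix is supported on $H$ and Schur stable, so every sequence of such matrices is admissible.

### 6.1 Proof of Theorem 3

*Proof of statement 1.* Put $m=n-q$ and $\theta=\tau+1$, so that $L=(m+q(m+1))\theta$. Fix $k\ge L$ and an agent $i$. For $0\le t<L$ let $\pi_t$ be an $\eta$-tree of $A(k-t-1)$.

We trace the opinion $x_i(k)$ back in time. Let $R_0,\dots,R_L\subseteq V$ be the smallest sets such that $i\in R_0$ and the following rules hold for $t<L$ and $j\in R_t$:

- if $j'=\pi_t(j)\ne0$ and $t'=t+1+\tau_{jj'}(k-t-1)\le L$, then $j'\in R_{t'}$;
- if $j\in C$, then $j\in R_{t+1}$.

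The sets $C_t=R_t\cap C$ are non-decreasing. We claim that
$$\pi_t(j)=0\quad\text{for some } t<L \text{ and } j\in R_t. \tag{4}$$
Steps 1 and 2 derive a contradiction from the assumption that (4) fails.

*Step 1. Let $R_s\ne\emptyset$, $s\le t\le L-\theta$ and $C_t=C_s$. Then $R_{t+1}\cup\dots\cup R_{t+\theta}$ contains an agent outside $U=R_s\cup\dots\cup R_t$.*

Suppose not. Then all arcs $j\to\pi_l(j)$ with $s\le l\le t$ and $j\in R_l$ end in $U$. They form a graph on $U$, which has a strong component $K$ that none of these arcs leaves. The set $K$ is also strongly connected in $H$.

For $l\in[s,t]$, follow the tree $\pi_l$ from some node of $K$ to $0$, and let $e_l$ be the last node in $K$. It is an exit of $K$. Since $\pi_l(e_l)\notin K$, we have $e_l\notin R_l$. Since $U\cap C=C_s\subseteq R_l$, it follows that $e_l\notin C$.

Now $e_s\in U$, so $e_s\in R_l$ for some $l\in[s,t]$. For this $l$ we have $e_l\ne e_s$. Thus $K$ has two exits outside $C$, contrary to the exit condition.

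*Step 2.* Let $R_s$ be nonempty and contain $b$ agents outside $C$. Suppose that $s'=s+(m+1-b)\theta\le L$. Then $C_{s'}\ne C_s$. Indeed, otherwise Step 1 applies at $t=s,s+\theta,\dots,s'-\theta$ and produces $m+1-b$ further agents outside $C$, whereas there are only $m$ in total.

It follows that $|C_{m\theta}|\ge1$. This is trivial if $i\in C$, and is the case $s=0$, $b=1$ otherwise. After that, $C_t$ grows at least once in every $(m+1)\theta$ steps. Hence $|C_L|\ge q+1$, which is impossible. This proves (4).

*Step 3.* Let $M$ be the maximum in (3), and put $y_j(l)=M-|x_j(l)|$. By induction $y_j(l)\ge0$ for $l\ge k-L-\tau$. For $l\ge k-L$, equation (2) gives
$$y_j(l+1)\ge a_{j0}(l)M+\sum_{j'\in V}a_{jj'}(l)\,y_{j'}\big(l-\tau_{jj'}(l)\big).$$
For the pair $(j,t)$ in (4) we get $y_j(k-t)\ge\eta M$. This pair is obtained from $(i,0)$ by at most $t$ applications of the two rules, each of which uses a weight of at least $\eta$. Therefore $y_i(k)\ge\eta^{t+1}M\ge\eta^LM$, which is (3).

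By Lemma 1, every admissible sequence satisfies the assumptions of statement 1 for some $\eta>0$. The quantity $\max_{k-\tau\le l\le k}\|x(l)\|$ is non-increasing, and by (3) it is multiplied by at most $1-\eta^L$ in every $L+\tau$ steps. So the exit condition implies robust safety.

*Proof of statement 2.* We first describe a construction that is used again later. Let $K$ be strongly connected with distinct exits $\alpha,\beta$. For $v\in\{\alpha,\beta\}$ choose a map $p_v:K\setminus\{v\}\to K$ whose arcs belong to $H$ and contain no cycle. Extend it to a tree as follows.

Let $X$ consist of $0$ and the agents that have a path to $0$ disjoint from $K$. Each agent of $X$ points to the next node on a shortest such path. Each agent outside $K\cup X$ points to the next node on a shortest path to $K\cup X$. Finally, $v$ points to a node of $X$, which is possible because $v$ is an exit. Let $A_v$ be the matrix of this tree.

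Now assume that $\alpha,\beta\notin C$. For even $k$, put $A(k)=A_\alpha$ and $\tau_{i\beta}(k)=1$ for $i\in K\setminus\{\beta\}$. For odd $k$, put $A(k)=A_\beta$ and $\tau_{i\alpha}(k)=1$ for $i\in K\setminus\{\alpha\}$. All other delays are zero. Take $u=0$ and $x(-1)=x(0)=\mathbf 1$.

We show by induction that $x(k)$ equals $1$ on $K\setminus\{\beta\}$ for even $k$, and on $K\setminus\{\alpha\}$ for odd $k$. For even $k$, each agent of $K\setminus\{\alpha\}$ averages some of the values $x_\beta(k-1)$ and $x_j(k)$ with $j\in K\setminus\{\beta\}$. Here we use that $\beta$ has no self-weight. All these values equal $1$, which gives the claim at time $k+1$. The odd case is symmetric. Thus $x(k)\not\to0$. ∎

The delays in this construction have no effect if
$$p_\alpha(i)\ne\beta\quad\text{and}\quad p_\beta(i)\ne\alpha\qquad\forall i\in K. \tag{5}$$
So if (5) can be arranged, then $(H,C)$ is not even safe.

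**Example A (the window is sharp).** Let $\tau=0$. We find $L-1$ tree matrices whose product has a row sum equal to $1$. It suffices to find trees $\pi_0,\dots,\pi_{L-2}$ with $\pi_t(j)\neq0$ for all $j\in R_t$. If $q=0$ or $q=n$, a directed path ending at $0$ works.

Otherwise, let $C=\{c_1,\dots,c_q\}$ and $V\setminus C=\{v_1,\dots,v_m\}$. Let $H$ consist of the self-arcs on $C$, an arc from every other agent to $c_1$, and the paths
$$c_1\to c_2\to\dots\to c_q\to0,\qquad c_1\to v_1\to\dots\to v_m\to0.$$
A strongly connected set containing $v_j$ and $v_l$ with $j<l$ contains $c_1$. Every path from $v_j$ to $0$ meets $c_1$ or $v_l$, so $v_j$ is not an exit. Hence the exit condition holds. Consider three trees:

- $E$ is the path $v_1\to\dots\to v_m\to c_1\to\dots\to c_q\to0$;
- $F$ has $c_j\to c_1$ for $j\ge2$, and $c_1\to v_1\to\dots\to v_m\to0$;
- $G$ has $v_j\to c_1$ for all $j$, and $c_1\to\dots\to c_q\to0$.

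Starting from $R_0=\{v_1\}$, $m$ steps of $E$ lead to $\{c_1\}$. From $\{c_1,\dots,c_j\}$, $m$ steps of $F$ add $v_1,\dots,v_m$. If $j<q$, one step of $G$ then leads to $\{c_1,\dots,c_{j+1}\}$. Node $0$ is not reached in any of these $m+qm+(q-1)=L-1$ steps.

**Example B (safe, but not robustly safe).** Let $C=\{c\}$, and let $H$ have the arcs
$$c\to c,\qquad c\to\alpha\to c,\qquad c\to v\to\beta\to c,\qquad\alpha\to0,\qquad\beta\to0.$$
The set $V$ is strongly connected with exits $\alpha,\beta$, so the exit condition fails.

Let $\tau=0$, and suppose that (4) fails with $L$ replaced by $9$. Then $c\in R_t$ for $t\ge2$. Write $\sigma_t=\pi_t(c)\in\{\alpha,v\}$. If $t\ge2$ and $\sigma_t=\alpha$, then $\alpha\in R_{t+1}$, so $\pi_{t+1}(\alpha)=c$ and hence $\sigma_{t+1}=v$. In the same way, $\sigma_t=v$ forces $\sigma_{t+2}=\alpha$.

Take $t\in\{2,4\}$ with $\sigma_t=\alpha$. Then $\sigma_{t+1}=v$ and $\sigma_{t+3}=\alpha$. The latter forces $\sigma_{t+2}=\sigma_{t+4}=v$, a contradiction. By Step 3, the pair is safe.

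If $c\to v\to\beta$ is replaced by the arc $c\to\beta$, the pair is unsafe by Theorem 4. So, in contrast to Theorem 1, safety for general $C$ is not invariant under subdivision.

### 6.2 Proofs of Theorems 1, 4 and 5

*Proof of Theorem 1.* The equivalence 4⇔2 is Theorem 3, and 2⇒1 is trivial. For 1⇒3, repeat the factors of the product periodically. The sequence is admissible, so the powers of the product tend to zero.

To prove 3⇒5, suppose that $H$ contains one of the subdivisions. It has a cycle $z_0\to z_1\to\dots\to z_r=z_0$ with two exits $\alpha,\beta$. Apply the construction of Section 6.1 to the nodes of this cycle, letting $p_\alpha$ and $p_\beta$ follow the cycle. Put $B_t=A_\beta$ if $z_t=\alpha$, and $B_t=A_\alpha$ otherwise. Then $(B_t)_{z_tz_{t+1}}=1$ for each $t$. So the product $B_0\cdots B_{r-1}$ has a diagonal entry equal to $1$ and is not Schur stable.

We include a proof of the classical implication 5⇒4. Let a strongly connected set $K$ have exits $\alpha\ne\beta$. Call an arc $i\to j$ *forward* if some path from $j$ to $0$ avoids $i$. A path in $K$ from $\alpha$ to $\beta$, followed by an exit path of $\beta$, is again a path. So its arcs are forward. The same holds with $\alpha$ and $\beta$ exchanged, and therefore the forward arcs contain a cycle $Z$.

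Let $z$ be an exit of $Z$. The successor of $z$ on $Z$ has a path to $0$ avoiding $z$, and the last node of that path in $Z$ is a second exit. Choose exit paths for these two exits that coincide after their first common node $w$. Together with $Z$ they form a subdivision of $H_2$ if $w=0$, and of $H_1$ otherwise. ∎

*Proof of Theorem 4.* By Theorem 3, it suffices to show that failure of the exit condition implies failure of 1 and 3, and that failure of 3 implies failure of the exit condition.

Let $K$ be strongly connected with exits $\alpha,\beta\notin C$, and let $P$ be a path from $\alpha$ to $\beta$ in $K$. By reciprocity its node set is strongly connected, and it has exits $\alpha,\beta$. Direct $P$ towards $\alpha$ to obtain $p_\alpha$, and towards $\beta$ to obtain $p_\beta$. Then (5) holds, so 1 fails.

The exit paths of $\alpha$ and $\beta$, together with $P$, give a cycle of $\bar H$ through $\alpha$ and $\beta$. So both lie in one block. Each has a path to $0$ avoiding the other, so neither is the head. Hence 3 fails.

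Conversely, let a block $B$ with head $h$ contain distinct nodes $\alpha,\beta\notin C\cup\{h\}$. Then $B$ is 2-connected and has a cycle $Z$ through $\alpha$ and $\beta$. We choose one of the two $\alpha$–$\beta$ segments $P$ of $Z$.

If $h\in Z$, take the segment that avoids $h$. Otherwise, by Menger's theorem, $B$ contains two paths from $h$ to $Z$ that share only $h$ and meet $Z$ only at their ends. If these ends are $\alpha$ and $\beta$, take either segment. If one end is a third node, take the segment that avoids it.

In all cases, each of $\alpha,\beta$ can reach $h$ inside $B$ without revisiting $P$, and can then reach $0$ without returning to $B$. So the node set of $P$ violates the exit condition. ∎

*Proof of Theorem 5.* By Theorem 3, a strongly connected set with two exit paths certifies the failure of robust safety. So that problem is in coNP.

For hardness we use the theorem of Fortune et al. (1980): given a digraph $D$ and distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We may assume that $s_i$ reaches $t_i$ for $i=1,2$, and that every node reaches $t_1$ or $t_2$.

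Let $C$ be the node set of $D$, and add self-arcs on it. Add two agents $\alpha,\beta$, the node $0$, and the arcs
$$\alpha\to s_1,\quad\beta\to s_1,\quad t_1\to\alpha,\quad t_1\to\beta,\quad\alpha\to0,\quad\beta\to s_2,\quad t_2\to0.$$

Suppose that disjoint paths $P_1,P_2$ exist. Then $K=P_1\cup\{\alpha,\beta\}$ is strongly connected. The agent $\alpha$ is an exit, and so is $\beta$, through $P_2$. Let $p_\alpha$ run from $\beta$ along $P_1$ to $\alpha$, and let $p_\beta$ run from $\alpha$ along $P_1$ to $\beta$. Then (5) holds, so the pair is neither safe nor robustly safe.

Conversely, suppose that the pair lacks either property. By Theorem 3, some strongly connected set $K$ has exits $\alpha,\beta$. A path from $\alpha$ to $\beta$ in $K$ contains an $s_1$–$t_1$ path of $D$. The exit path of $\beta$ avoids $s_1$ and $\alpha$, so it contains an $s_2$–$t_2$ path of $D$ disjoint from $K$. ∎

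### 6.3 Proof of Theorem 2

We begin with standard properties of the loop decomposition.

**Lemma 2.** Let $H$ be flow-reducible. Every arc leaving a loop $K$ starts at $e(K)$. The agents can be numbered so that:

1. each loop $K$ is an interval with least element $e(K)$;
2. if $i\to j$ is an arc with $j\ge i$, then $i=e(K)$ and $j\in K$ for some loop $K$.

*Proof.* Let $i\to j$ leave $K$. If $K$ is outermost, no path from $j$ returns to $K$, so $i$ is an exit. Otherwise $K$ is a strong component of $K'\setminus\{e(K')\}$ for a loop $K'$. By induction, $j\in K'$. A path in $K'$ from $j$ to $e(K')$ misses $K$, since otherwise $j$ would belong to the component $K$. Continuing along an exit path of $K'$ shows that $i$ is an exit of $K$.

List the strong components of $V$ so that arcs between different components go to earlier ones. Within each loop $K$, put $e(K)$ first and order $K\setminus\{e(K)\}$ in the same way. This gives 1.

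The ends of an arc $i\to j$ with $j\ge i$ lie in a common loop. Let $K$ be the smallest one. If $i\ne e(K)$, then either $j=e(K)$, or $i$ and $j$ lie in different components of $K\setminus\{e(K)\}$. In both cases $j<i$, a contradiction. ∎

We use this numbering from now on.

*Statement 1.* Let $A=A(k)$. For every loop $K$, the agent $e(K)$ puts total weight at least $\varepsilon$ outside $K$. This follows from Lemma 2, combined with Lemma 1 if $\rho(A)\le1-\varepsilon$, and with the $\varepsilon$-tree otherwise.

Define positive numbers $\gamma_i$, and write $\gamma(S)=\sum_{i\in S}\gamma_i$. Put $\gamma_i=1$ if $i$ is not the exit of a loop. For $i=e(K)$, working from inner loops to outer ones, define $\gamma_i$ by
$$\varepsilon\,\gamma(K)=1+\gamma(K\setminus\{i\}).$$
Induction on the loops gives $\gamma(V)=T$. Let $h_0=0$ and $h_i=\gamma_1+\dots+\gamma_i$, so that $\mathbf 1\le h\le T\mathbf 1$.

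If $i$ is not the exit of a loop, all of its arcs go to smaller nodes, and $(Ah)_i\le h_{i-1}=h_i-1$. If $i=e(K)$, the arcs from $i$ that leave $K$ go to smaller nodes, and $h\le h_{i-1}+\gamma(K)$ on $K$. Hence
$$(Ah)_i\le h_{i-1}+(1-\varepsilon)\gamma(K)=h_{i-1}+\gamma_i-1=h_i-1.$$
Thus $Ah\le h-\mathbf 1\le(1-1/T)h$, and iteration proves the statement.

*Statement 2.* Every tree $p$ satisfies $p(i)<i$. Otherwise $i=e(K)$ and $p(i)\in K$ for some loop $K$, and the tree could not leave $K$ without revisiting $i$. So a matrix supported on $H$ lies in $\mathcal F_\varepsilon(H)$ exactly when each row $i$ has an entry $a_{ij}\ge\varepsilon$ with $0\le j<i$.

The rows of the matrices in $\mathcal F_\varepsilon(H)$ therefore range independently over compact sets. For any such family of nonnegative matrices, the joint spectral radius equals the largest spectral radius (Blondel and Nesterov, 2009). The lower bound on the gap follows from statement 1.

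For the upper bound we imitate the gambler's ruin chain. Take loops $K_1\supset\dots\supset K_d$ with exits $e_1,\dots,e_d$, and define $f:K_1\to K_1$ as follows:

- on $K_l\setminus K_{l+1}$ with $l<d$, it follows shortest paths in $K_l$ to $K_{l+1}$;
- on $K_d\setminus\{e_d\}$, it follows shortest paths in $K_d$ to $e_d$;
- $f(e_d)$ is any out-neighbor of $e_d$ in $K_d$.

Let $e_l$ put weight $1-\varepsilon$ on $f(e_l)$ and weight $\varepsilon$ on an arc leaving $K_l$. Every other $i\in K_1$ puts weight $1$ on $f(i)$. Agents outside $K_1$ put weight $1$ on a smaller node. Call the resulting matrix $A$.

Suppose that $i\in K_1\setminus\{e_d\}$ and $f(i)\ge i$. Then $i=e(K)$ for a loop $K$ that the $f$-path from $i$ to $e_d$ cannot leave. So $e_d\in K$, and $K$ is one of the $K_l$. Hence $f(i)<i$ outside $\{e_1,\dots,e_d\}$, and $A\in\mathcal F_\varepsilon(H)$.

For $i\in K_1$, let $\ell(i)$ be the index of the first of $e_1,\dots,e_d$ that occurs in $i,f(i),f^2(i),\dots$. Put $\ell=0$ outside $K_1$. Then $\ell\ge l$ on $K_l$, and $\ell(f(e_l))\ge l+1$ for $l<d$. For $l\ge2$, the arc of weight $\varepsilon$ from $e_l$ ends in $K_{l-1}$, by Lemma 2.

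Set $r=\varepsilon/(1-\varepsilon)<1$ and $z_i=1-r^{\ell(i)}$. Clearly $(Az)_i\ge z_i$ outside $\{e_1,\dots,e_d\}$. For $l<d$,
$$(Az)_{e_l}\ge1-\varepsilon r^{l-1}-(1-\varepsilon)r^{l+1}=1-r^l=z_{e_l}.$$
Finally, $z_{e_d}\ge1-r\ge1-2\varepsilon$, and so
$$(Az)_{e_d}\ge1-\varepsilon r^{d-1}-(1-\varepsilon)r^d=z_{e_d}-(1-2\varepsilon)r^d\ge(1-r^d)z_{e_d}.$$
Thus $Az\ge(1-r^d)z$ with $z\ge0$ and $z\ne0$. It follows that $\rho(A)\ge1-r^d$.

*Statement 3.* Let $n=d+1$, and let $H$ have the arcs $i\to i-1$ for $1\le i\le n$ and $i\to i+1$ for $1\le i<n$. Its loops are $\{l,\dots,n\}$ for $1\le l\le d$. The matrix $A$ just constructed has $a_{i,i-1}=\varepsilon$ and $a_{i,i+1}=1-\varepsilon$ for $i<n$, and $a_{n,n-1}=1$.

Let $A'$ have the odd rows of $A$, and let $A''$ have its even rows. In all remaining rows, agent $i$ puts weight $1$ on $i-1$. Both matrices are block triangular, with diagonal blocks equal to $0$ or $\left[\begin{smallmatrix}0&1-\varepsilon\\1&0\end{smallmatrix}\right]$. Their spectral radii are thus at most $\sqrt{1-\varepsilon}\le1-\varepsilon/2$.

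Every arc of $H$ changes parity, so $A'A''$ and $A^2$ have the same principal submatrix on the odd agents. This submatrix has spectral radius $\rho(A)^2$. Therefore $\hat\rho(\{A',A''\})\ge\rho(A)\ge1-r^d$. ∎

## 7. Conclusions

Whether uniformly stable snapshots guarantee a stable time-varying FJ model depends on the exits of the strongly connected groups. Without self-confidence, each group must have a single exit, and the nesting depth of the groups governs the worst-case convergence speed. With bounded delays and some self-confident agents, each group may have at most one exit that lacks self-confidence.

We have not characterized delay-free safety for general directed graphs with a general set $C$. There the exit condition is sufficient but not necessary. Example B shows that an exact criterion must involve path lengths, and we do not know whether the problem belongs to coNP.

## References

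Abedinzadeh, M.H. and Akyol, E. (2025). Stability and robustness of time-varying opinion dynamics: a graph-theoretic approach. arXiv:2510.01580.

Belabbas, M.-A., Bivziuk, V., Liberzon, D., and Zharnitsky, V. (2026). Stability of non-autonomous linear systems with restricted connectivity. arXiv:2612.14074.

Blondel, V.D., Hendrickx, J.M., Olshevsky, A., and Tsitsiklis, J.N. (2005). Convergence in multiagent coordination, consensus, and flocking. *Proc. IEEE Conf. Decision and Control*, 2996–3000.

Blondel, V.D. and Nesterov, Y. (2009). Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM J. Matrix Anal. Appl.*, 31(3), 865–876.

Blondel, V.D. and Olshevsky, A. (2014). How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM J. Control Optim.*, 52(5), 2707–2726.

Cao, M., Morse, A.S., and Anderson, B.D.O. (2008). Reaching a consensus in a dynamically changing environment: convergence rates, measurement delays, and asynchronous events. *SIAM J. Control Optim.*, 47(2), 601–623.

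Fortune, S., Hopcroft, J., and Wyllie, J. (1980). The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.*, 10(2), 111–121.

Friedkin, N.E. and Johnsen, E.C. (1999). Social influence networks and opinion change. *Advances in Group Processes*, 16, 1–29.

Hecht, M.S. and Ullman, J.D. (1972). Flow graph reducibility. *SIAM J. Comput.*, 1(2), 188–202.

Hecht, M.S. and Ullman, J.D. (1974). Characterizations of reducible flow graphs. *J. ACM*, 21(3), 367–375.

Nowak, T. (2013). Asymptotic consensus without self-confidence. arXiv:1301.3784.

Parsegov, S.E., Proskurnikov, A.V., Tempo, R., and Friedkin, N.E. (2017). Novel multidimensional models of opinion dynamics in social networks. *IEEE Trans. Autom. Control*, 62(5), 2270–2285.

Proskurnikov, A.V., Tempo, R., Cao, M., and Friedkin, N.E. (2017). Opinion evolution in time-varying social influence networks with prejudiced agents. arXiv:1704.06900.

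Tarjan, R.E. (1974). Testing flow graph reducibility. *J. Comput. System Sci.*, 9(3), 355–365.

Xia, W., Liu, J., Cao, M., Johansson, K.H., and Başar, T. (2019). Generalized Sarymsakov matrices. *IEEE Trans. Autom. Control*, 64(8), 3085–3100.
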